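# Mergers in Convex Clustering: Rigidity, Dendrograms and Simultaneous Fusion

Claude

*Autonomous unpublished manuscript*

**Abstract.** The weighted convex clustering model produces a path of partitions as its parameter varies. Sun, Toh and Yuan gave an interval of parameters on which a prescribed partition is recovered. We ask which partition can come next when the parameter leaves the recovery range. For almost all data in $\mathbb R^d$, with fixed weights or Gaussian nearest-neighbor weights, each change of partition merges or splits a single group of clusters, and the graph joining these clusters is *parallel rigid* in $\mathbb R^d$. Conversely, every rigid merger occurs on an open set of data, whatever the weights. We also characterize the dendrograms that the model can produce stably. For $d\ge2$, transitions are generically binary only when the weight graph has no cycles. Large mergers are typical for random data. With uniform weights and any bounded density in dimension $d\ge 3$, the first merger involves a positive fraction of the sample with high probability. For $n$ uniform points in a ball, the path passes directly from $n$ clusters to one.

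## 1. Introduction

Convex clustering (Pelckmans et al., 2005; Lindsten et al., 2011; Hocking et al., 2011) replaces the choice of a number of clusters by the choice of a real parameter. Let $A=[a_1,\dots,a_n]\in\mathbb R^{d\times n}$ be a data matrix, and let $\mathcal G=([n],\mathcal E)$ be a graph with positive edge weights $w=(w_{ij})$. For $\gamma>0$, the model is

$$
\min_{X\in\mathbb R^{d\times n}}\ \frac12\|X-A\|^2+\gamma R(X),\qquad R(X)=\sum_{(i,j)\in\mathcal E}w_{ij}\|x_i-x_j\|, \tag{1}
$$

where all norms are Euclidean. Points whose centroids fuse are placed in one cluster. In practice $\mathcal G$ is often the $k$-nearest-neighbor graph, and

$$
w_{ij}=\exp(-\phi\|a_i-a_j\|^2),\qquad (i,j)\in\mathcal E. \tag{2}
$$

Sun et al. (2018) proved, under explicit conditions, that (1) recovers a given partition for all $\gamma$ in an interval $[\gamma_{\min},\gamma_{\max})$. They also tracked the number of clusters numerically and saw recovery fail slightly below $\gamma_{\min}$. This suggests a question: *which partitions can be neighbors on a clustering path?*

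In classical agglomerative clustering, clusters merge two at a time unless there are ties. One might expect the same of (1) for generic data, so that a fine enough grid of parameters would produce every number of clusters. This is true for $d=1$ and false for $d\ge2$.

The reason is visible in the generalized Hessian of Sun et al. (2018, Section 5). An unfused edge contributes to it a multiple of the projection orthogonal to that edge. The regularizer therefore has no curvature along motions that preserve all edge directions. These motions are the parallel redrawings of rigidity theory.

Our contributions are as follows.

1. We prove that, for almost all data, every transition is a rigid merger or a rigid split (Theorem 4). This includes the data-dependent weights (2).
2. We prove that every rigid merger occurs stably for every choice of weights (Theorem 6). We then determine exactly which dendrograms arise on an open set of data and weights (Theorem 8).
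3. For random data with uniform or slowly varying weights, we show that order $n$ clusters fuse at a single value of $\gamma$ (Theorem 13). For $d\ge3$, a ball of uniformly sampled points has no proper subcluster other than singletons (Theorem 14).

Section 2 reviews related work and Section 3 fixes notation. Section 4 contains the classification, Section 5 treats random data, and Section 6 concludes.

## 2. Related Work on the Clustering Path

Much of the work on the path concerns whether clusters can split. Hocking et al. (2011) exhibited a split, and Chiquet et al. (2017) excluded splits for uniform weights. Chi and Steinerberger (2019) showed that geometrically decaying weights on the complete graph make the path follow a prescribed partition tree. Their argument shows that each group is fused by the end of its stage, but does not determine the partitions visited during that stage. We borrow their separation of scales in Theorem 8, which controls every partition on the path and applies to every connected graph.

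Simultaneous fusion is known for special configurations. Nguyen and Mamitsuka (2021) note it for equally spaced collinear points, and Dunlap and Mourrat (2024) obtain it for symmetric measures on a sphere. Such examples leave open whether it survives a perturbation of the data. Weylandt et al. (2020) use backtracking to isolate individual fusions numerically. Our results show that this is impossible on open sets of data, even in exact arithmetic.

For samples from two nearby balls, Dunlap and Mourrat (2024) proved that the number of clusters passes from one to at least three across a vanishing window of parameters. They expected many more than three pieces. Section 5 proves jumps of order $n$ at a single parameter value, although it does not give the whole path in their two-ball example.

Parallel redrawings were studied by Whiteley (1996), and appear in control theory as bearing rigidity (Zhao and Zelazo, 2016). We know of no earlier use of them in convex clustering.

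## 3. Preliminaries and Notation

The solution $X^*$ of (1) is a continuous semialgebraic function of $(A,w,\gamma)$. An edge $(i,j)$ is *fused* in $X$ if $x_i=x_j$. The *clusters* are the connected components formed by the fused edges of $X^*$, and $\Pi=\Pi(A,w,\gamma)$ is the resulting partition. Theorem 4 shows that, for $d\ge2$ and almost all data, this agrees with grouping equal centroids. All partitions below have blocks that are connected in $\mathcal G$.

**Definition 1.** Let $H$ be a connected graph with $q\ge2$ vertices. A *drawing* of $H$ is a matrix $Y\in\mathbb R^{d\times q}$ with $y_\alpha\ne y_\beta$ for every edge $(\alpha,\beta)$. Its space of *parallel redrawings* is

$$
\mathcal T(Y)=\{U: u_\alpha-u_\beta\in\mathbb R\,(y_\alpha-y_\beta)\text{ for every edge }(\alpha,\beta)\}.
$$

This space contains $Y$ and the translations. The drawing is *rigid* if these span $\mathcal T(Y)$, that is, if $\dim\mathcal T(Y)=d+1$. The graph $H$ is *$d$-rigid* if it has a rigid drawing in $\mathbb R^d$.

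The space $\mathcal T(Y)$ is the kernel of a matrix whose entries are polynomials in $Y$. Hence rigid drawings are dense whenever one exists. A single edge is always $d$-rigid, and a triangle is $d$-rigid for $d\ge2$. Each edge imposes $d-1$ linear conditions, so a $d$-rigid graph with $e$ edges satisfies $(d-1)e\ge dq-d-1$. Equivalently,

$$
q\le 2+(d-1)(e-q+1). \tag{3}
$$

Whiteley (1996) gave a combinatorial test, which our proofs do not use. For $d\ge2$, take $d-1$ copies of each edge of $H$. Then $H$ is $d$-rigid if and only if one can select $dq-d-1$ of the copies so that every nonempty subset $F$ of them satisfies $|F|\le d|V(F)|-d-1$. For $d=2$ this is Laman's condition.

**Definition 2.** (a) The *quotient graph* of a family of blocks has these blocks as vertices, with two of them adjacent if an edge of $\mathcal G$ joins them. We write $\mathcal V\prec\mathcal W$ if $\mathcal W$ arises from $\mathcal V$ by uniting a single family of at least two blocks whose quotient graph is $d$-rigid.

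(b) For fixed $(A,w)$, a *transition* is a value $\gamma>0$ near which $\Pi$ is not constant. It is a *rigid merger* if $\Pi(\gamma-)\prec\Pi(\gamma)=\Pi(\gamma+)$, and a *rigid split* if $\Pi(\gamma+)\prec\Pi(\gamma)=\Pi(\gamma-)$.

Semialgebraicity implies that there are finitely many transitions, so the one-sided limits exist. We use the following standard facts (Bochnak et al., 1998).

- Semialgebraic sets are closed under first-order definitions. Taking closures or semialgebraic images does not increase dimension.
- The image of a smooth semialgebraic map has dimension at most the maximal rank of its derivative.
- A semialgebraic set with empty interior lies in the zero set of a nonzero polynomial.
- Given a finite semialgebraic partition of $\mathbb R^{N}\times(0,\infty)$, one can divide $\mathbb R^N$ into finitely many cells, each open or of lower dimension, with the following property. Over each cell there are continuous semialgebraic functions $0<\xi_1<\dots<\xi_r$ such that each of their graphs, and each band that the graphs cut out, lies in one part.

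Let $\Theta(H)$ be the closure of the image of the direction map $Y\mapsto\big((y_\alpha-y_\beta)/\|y_\alpha-y_\beta\|\big)_{(\alpha,\beta)}$. The derivative of this map has kernel $\mathcal T(Y)$. Therefore

$$
\delta(H):=d(q-1)-\dim\Theta(H)\ge1,\qquad\text{and }\ \delta(H)\ge2\ \text{ if $H$ is not $d$-rigid.} \tag{4}
$$

For a partition $\mathcal W$, let $\mathcal L_{\mathcal W}$ be the space of matrices whose columns are constant on blocks, and let $P_{\mathcal W}$ be the orthogonal projection onto it. Let $\mathcal L^\circ_{\mathcal W}\subset\mathcal L_{\mathcal W}$ be the relatively open set on which no edge between blocks is fused.

Write $R=R_{\mathcal W}+Q_{\mathcal W}$, where $R_{\mathcal W}$ collects the edges inside blocks. Since blocks are connected, $R_{\mathcal W}$ is a norm on $\mathcal L_{\mathcal W}^\perp$. We denote its dual norm by $\kappa_{\mathcal W}$ and the dual unit ball by $\mathcal K_{\mathcal W}\subset\mathcal L^\perp_{\mathcal W}$. If $F$ is any partial sum of $R$ and $V\in\partial F(X)$, then $\langle V,X\rangle=F(X)$ and $\langle V,\cdot\rangle\le F$.

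**Proposition 3.** *We have $\Pi(A,w,\gamma)=\mathcal W$ if and only if*

$$
A=X+\gamma\nabla Q_{\mathcal W}(X)+\gamma V \tag{5}
$$

*for some $X\in\mathcal L^\circ_{\mathcal W}$ and $V\in\mathcal K_{\mathcal W}$. In that case $X=X^*$. As a function of $(X,V)\in\mathcal L^\circ_{\mathcal W}\times\mathcal L^\perp_{\mathcal W}$, the right side of (5) has an invertible derivative.*

**Proof.** Equation (5) is the optimality condition of (1), because $\partial R_{\mathcal W}(X)=\mathcal K_{\mathcal W}$ on $\mathcal L_{\mathcal W}$. Suppose that $(I+\gamma\nabla^2Q_{\mathcal W}(X))\dot X+\gamma\dot V=0$. Pairing with $\dot X$ gives $\dot X=0$ by convexity, and then $\dot V=0$. ∎

Whenever (5) holds with $V\in\mathcal L_{\mathcal W}^\perp$, the matrix $X$ minimizes (1) over $\mathcal L_{\mathcal W}$. This restricted problem is the centroid problem of Sun et al. (2018). It depends on $A$ only through $P_{\mathcal W}A$.

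## 4. Transitions of the Weighted Convex Clustering Model

We first show that rigidity is necessary for generic data. We then realize every rigid merger, and finally every dendrogram made of rigid mergers.

### 4.1 Generic Transitions Are Rigid

Call $(A,w)$ *regular* if every transition is a rigid merger or a rigid split and, when $d\ge2$, distinct clusters have distinct centroids for all $\gamma>0$.

**Theorem 4.**

1. *For every $\mathcal G$ and $w$, the pair $(A,w)$ is regular for all $A$ outside a semialgebraic set of dimension less than $dn$.*
2. *Fix $\phi>0$. For almost every $A$, the weights (2) give a regular pair on every graph with vertex set $[n]$. In particular, this holds on the $k$-nearest-neighbor graph of $A$.*

**Proof.** Fix $w$ and put $C_{\mathcal W}=\{(A,\gamma):\Pi(A,w,\gamma)=\mathcal W\}$.

(1a) *Each $C_{\mathcal W}$ lies in the closure of its interior.* By Proposition 3, it is the image of $\mathcal L^\circ_{\mathcal W}\times\mathcal K_{\mathcal W}\times(0,\infty)$ under a local diffeomorphism. The unit ball $\mathcal K_{\mathcal W}$ is the closure of its interior in $\mathcal L_{\mathcal W}^\perp$, and the claim follows.

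(1b) *If $\mathcal V\ne\mathcal W$ and $\dim(C_{\mathcal W}\cap\overline{C_{\mathcal V}})\ge dn$, then $\mathcal V\prec\mathcal W$.* Fused edges remain fused in a limit, so $\mathcal V$ refines $\mathcal W$. Let $S$ range over the blocks of $\mathcal W$ that contain at least two blocks of $\mathcal V$, and let $H_S$ be the quotient graph of those blocks. On $C_{\mathcal V}$, the optimality condition reads

$$
A=X+\gamma\nabla Q_{\mathcal W}(X)+\gamma\sum_S\Lambda_S(\theta_S)+\gamma V,\qquad \theta_S\in\Theta(H_S),\quad V\in\mathcal K_{\mathcal V}.
$$

Here $X=X^*$, and $\Lambda_S$ is the fixed linear map that adds the weighted edge directions at each data point. The sets $\Theta(H_S)$ and $\mathcal K_{\mathcal V}$ are compact. Passing to a limit, each point of $C_{\mathcal W}\cap\overline{C_{\mathcal V}}$ has such a representation with $X\in\mathcal L^\circ_{\mathcal W}$. Counting the parameters $\gamma$, $X$, $\theta_S$ and $V$ gives

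$$
\dim(C_{\mathcal W}\cap\overline{C_{\mathcal V}})\le 1+d|\mathcal W|+\sum_S\dim\Theta(H_S)+d(n-|\mathcal V|)=dn+1-\sum_S\delta(H_S).
$$

By (4), there is exactly one block $S$, and $H_S$ is $d$-rigid.

(1c) Apply the cell decomposition to the sets $C_{\mathcal W}$, and discard the cells of $\mathbb R^{d\times n}$ that are not open. Over a remaining cell, every transition lies on the graph of some $\xi_j$. Suppose this graph lies in $C_{\mathcal W}$.

The graph has dimension $dn$ and lies in the closure of both adjacent bands. By (1b), the partition on each of these bands is either $\mathcal W$ or some $\mathcal V\prec\mathcal W$. The graph and the two bands together form an open set, so by (1a) at least one band carries $\mathcal W$. Thus the transition is a rigid merger or a rigid split.

Finally, requiring two blocks to have the same centroid removes $d$ parameters from (5). The corresponding pairs $(A,\gamma)$ form a set of dimension at most $dn+1-d$. For $d\ge2$, its projection to the data space has dimension less than $dn$. This proves part 1.

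(2) There are finitely many graphs on $[n]$, so we may fix one. The irregular pairs $(A,w)$ form a semialgebraic set, which has empty interior by part 1. It lies in the zero set of a nonzero polynomial $\sum_\nu F_\nu(A)w^\nu$, where we list only nonzero coefficients $F_\nu$. Substituting (2) gives the analytic function

$$
f(A)=\sum_\nu F_\nu(A)e^{-\phi\psi_\nu(A)},\qquad \psi_\nu(A)=\sum_{(i,j)\in\mathcal E}\nu_{ij}\|a_i-a_j\|^2 .
$$

The quadratic forms $\psi_\nu$ are distinct, since the coefficient of $\langle a_i,a_j\rangle$ is $-2\nu_{ij}$. Choose $A$ at which their values are distinct and no $F_\nu$ vanishes. As $t\to\infty$, the term with the smallest $\psi_\nu(A)$ dominates $f(tA)$. Hence $f\not\equiv0$, and its zero set has measure zero. ∎

### 4.2 Every Rigid Merger Occurs

Fix $\mathcal V\prec\mathcal W$ with quotient graph $H$, and put

$$
J=R_{\mathcal W}-R_{\mathcal V},\qquad N=\mathcal L_{\mathcal V}\cap\mathcal L_{\mathcal W}^\perp .
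$$

Thus $J$ collects the edges between the merging blocks, and it is a norm on $N$. An element of $N$ assigns a position to each vertex of $H$. Every drawing of $H$ has exactly one translate in $N$. We write $P_N$ for the orthogonal projection onto $N$. Along a sequence of weights $w^t$, a superscript $t$ on a function means that it is formed with $w^t$.

**Lemma 5.** *Let $Y\in N$ be a rigid drawing and let $V^0=\nabla J(Y)$.*

1. *For $U\in\mathcal L_{\mathcal W}^\perp$ we have $\langle V^0,U\rangle\le R_{\mathcal W}(U)$, with equality exactly for the nonnegative multiples of $Y$.*
2. *Suppose that $w^t\to w$, $V^t\to V^0$, and $0\ne U^t\in\mathcal L^\perp_{\mathcal W}$ satisfies $\langle V^t,U^t\rangle\ge R^t_{\mathcal W}(U^t)$. Then $U^t/\|U^t\|\to Y/\|Y\|$.*

**Proof.** The Cauchy–Schwarz inequality on each edge gives $\langle V^0,U\rangle\le J(U)\le R_{\mathcal W}(U)$. Equality in the second step means that $U\in N$. Equality in the first then means that each edge of $U$ is a nonnegative multiple of the same edge of $Y$. By rigidity, this holds exactly when $U$ is a nonnegative multiple of $Y$. In part 2, every limit point of $U^t/\|U^t\|$ attains equality in part 1. ∎

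**Theorem 6.** *Let $\mathcal V\prec\mathcal W$, and let $w^0$ be any positive weights. There is a matrix $A^0$ such that, for all $(A,w)$ near $(A^0,w^0)$, the path contains a rigid merger from $\mathcal V$ to $\mathcal W$.*

**Proof.** Choose $X^0\in\mathcal L^\circ_{\mathcal W}$ and a rigid drawing $Y\in N$, whose sign is fixed below. Using the weights $w^0$, put

$$
V^0=\nabla J(Y),\qquad A^0=X^0+\nabla Q_{\mathcal W}(X^0)+V^0 .
$$

By Proposition 3, the solution at $(A^0,w^0,1)$ is $X^0$.

(a) *Only $\mathcal V$ and $\mathcal W$ occur near $(A^0,w^0,1)$.* Let $(A^t,w^t,\gamma^t)$ tend to this point, with solutions $X^t$ whose partitions differ from $\mathcal W$. Since $X^t\to X^0$, eventually no edge between blocks of $\mathcal W$ is fused. Hence $U^t=X^t-P_{\mathcal W}X^t\ne0$. By optimality,

$$
V^t:=(A^t-X^t)/\gamma^t-\nabla Q^t_{\mathcal W}(X^t)\in\partial R^t_{\mathcal W}(U^t),\qquad V^t\to V^0 .
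$$

Lemma 5 gives $U^t/\|U^t\|\to Y/\|Y\|$. So eventually no edge of $J$ is fused, and $\nabla J^t(U^t)\to V^0$. The difference $V^t-\nabla J^t(U^t)$ belongs to $\partial R^t_{\mathcal V}(X^t)$ and tends to zero. Therefore

$$
R^t_{\mathcal V}(X^t)\le o(1)\,\|X^t-P_{\mathcal V}X^t\|.
$$

Since $R_{\mathcal V}$ is a norm on $\mathcal L_{\mathcal V}^\perp$, we get $X^t\in\mathcal L_{\mathcal V}$ for large $t$. The partition is then $\mathcal V$.

(b) *The direction of the transition.* Near $(A^0,w^0,1)$, the implicit function theorem solves (5) for smooth functions $(\bar X,V)$ of $(A,w,\gamma)$. By Proposition 3, continuity of $X^*$ and local uniqueness, the partition is $\mathcal W$ exactly when $\kappa_{\mathcal W}(V)\le1$. For the data $(A^0,w^0)$,

$$
V(\gamma)=\frac{V^0}{\gamma}+f(\gamma),\qquad f(\gamma)=\frac{X^0+\nabla Q_{\mathcal W}(X^0)-\bar X(\gamma)}{\gamma}-\nabla Q_{\mathcal W}(\bar X(\gamma)).
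$$

Here $\bar X(\gamma)$ solves the centroid problem, so $f$ does not depend on $Y$. Replacing $Y$ by $-Y$ if necessary, we may assume that $\langle f'(1),Y\rangle\le0$.

By Lemma 5, $\kappa_{\mathcal W}(V^0)=1$, and the only subgradient of $\kappa_{\mathcal W}$ at $V^0$ is $Y/J(Y)$. Thus $\kappa_{\mathcal W}$ is differentiable there, and

$$
\frac{d}{d\gamma}\kappa_{\mathcal W}(V(\gamma))\Big|_{\gamma=1}=\frac{\langle f'(1)-V^0,Y\rangle}{J(Y)}\le-1 .
$$

For small $\varepsilon>0$, we therefore have $\kappa_{\mathcal W}(V)>1$ at $1-\varepsilon$ and $\kappa_{\mathcal W}(V)<1$ at $1+\varepsilon$. Both inequalities persist for nearby $(A,w)$. By (a), the last transition between these two values is a merger from $\mathcal V$ to $\mathcal W$. ∎

### 4.3 The Stable Dendrograms

To prescribe a whole path, we must also prevent clusters from fusing and separating before their intended merger. Keep the notation of Section 4.2. For $B\in N$ and $s\ge0$, define

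$$
U(B,w,s)=\arg\min_{U\in N}\ \tfrac12\|U-B\|^2+sJ(U).
$$

This minimizer vanishes exactly when $\kappa(B)\le s$, where $\kappa$ is the dual norm of $J$ on $N$. Eigenvectors of a one-homogeneous regularizer are known to shrink without changing shape (Benning and Burger, 2013). The next lemma is a stable version of this fact.

**Lemma 7.** *Fix weights $w^0$. Call a rigid drawing $Y\in N$ good if the closed ball in $N$ with center $B^0=P_N\nabla J(Y)$ and radius $\|Y-B^0\|$ consists of drawings.*

1. *A good drawing exists.*
2. *If $Y$ is good, then for all $(B,w)$ near $(B^0,w^0)$ and all $s\ge0$, the matrix $U(B,w,s)$ is either zero or a drawing.*

**Proof.** (1) Let $Z$ maximize $J$ on the unit sphere of $N$, with value $\lambda$. Every subgradient $g$ of $J|_N$ at $Z$ satisfies $\langle g,Z\rangle=\lambda$ and $\|g\|^2\le J(g)\le\lambda\|g\|$. Hence $g=\lambda Z$, and $J|_N$ is differentiable at $Z$. Each of its convex summands is then differentiable at $Z$, so $Z$ is a drawing.

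Let rigid drawings $Y$ tend to $\lambda Z$. Then $P_N\nabla J(Y)\to\lambda Z$ as well. Drawings form an open set, so $Y$ is eventually good.

(2) First take $(B,w)=(B^0,w^0)$ and $s<1$. Substituting $U=(1-s)U'$ shows that $U'=U(B^0,w^0,s)/(1-s)$ minimizes

$$
\tfrac12\|U'-B^0\|^2+\frac{s}{1-s}\big(J(U')-\langle B^0,U'\rangle\big)
$$

over $N$. The bracket is nonnegative and vanishes at $Y$. Thus $\|U'-B^0\|\le\|Y-B^0\|$, and $U'$ is a drawing.

Now suppose that $(B^t,w^t)\to(B^0,w^0)$ and that $U^t=U(B^t,w^t,s^t)$ is neither zero nor a drawing. Then $s^t<\kappa^t(B^t)\to1$, so we may assume that $s^t\to s\le1$. If $s<1$, then $U^t$ converges to a drawing, a contradiction.

If $s=1$, optimality gives $\langle B^t/s^t,U^t\rangle\ge J^t(U^t)=R^t_{\mathcal W}(U^t)$. Apply Lemma 5 with $V^t=\nabla J(Y)+B^t/s^t-B^0$. It shows that $U^t/\|U^t\|$ converges to a drawing, again a contradiction. ∎

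A *dendrogram* is a sequence $\mathcal V_0,\dots,\mathcal V_m$ of strictly coarser partitions, starting with the singletons and ending with $\{[n]\}$. The pair $(A,w)$ *produces* it if the path consists of exactly these partitions, in this order.

**Theorem 8.** *Let $\mathcal G$ be connected. A dendrogram is produced by a nonempty open set of pairs $(A,w)$ if and only if*

$$
\mathcal V_0\prec\mathcal V_1\prec\dots\prec\mathcal V_m .
$$

**Proof.** Necessity follows from Theorem 4.

For sufficiency, write $\mathcal L_\ell=\mathcal L_{\mathcal V_\ell}$. Say that an edge has *level* $\ell$ if it first lies inside a block in $\mathcal V_\ell$. For auxiliary weights $\bar w$, let $N_\ell$, $J_\ell$ and $\kappa_\ell$ be the objects attached to $\mathcal V_{\ell-1}\prec\mathcal V_\ell$.

Apply Lemma 7 at each level with unit weights, obtaining $B_\ell^0$. Let $(B_1,\dots,B_m,\bar w)$ range over a small bounded open neighborhood of $(B_1^0,\dots,B_m^0,\mathbf 1)$. We choose it so that its closure lies within the neighborhoods given by the lemma, and so that on this closure each $B_\ell$ is a drawing with $\frac12\le\kappa_\ell(B_\ell)\le\frac32$. For a large constant $M$, set

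$$
A=A_0+\sum_{\ell=1}^mM^\ell B_\ell\quad(A_0\in\mathcal L_m),\qquad w=M^{-\ell}\bar w\ \text{ on edges of level }\ell .
$$

These pairs form an open set, since $\mathbb R^{d\times n}$ is the orthogonal sum of $N_1,\dots,N_m,\mathcal L_m$. The term $A_0$ is a translation, so we take $A_0=0$. All implied constants below are uniform on the neighborhood and independent of $M$.

Put $\tau_0=0$ and $\tau_\ell=2M^{2\ell}$. We prove by induction on $\ell$ that $X^*\in\mathcal L_\ell$ for $\gamma\ge\tau_\ell$, and that between $\tau_{\ell-1}$ and $\tau_\ell$ the partition changes once, from $\mathcal V_{\ell-1}$ to $\mathcal V_\ell$. The first assertion is trivial for $\ell=0$.

Let $\gamma\ge\tau_{\ell-1}$, and write $\gamma=M^{2\ell}s$ and $X^*=M^\ell X$. By induction, $X$ minimizes over $\mathcal L_{\ell-1}=N_\ell\oplus\mathcal L_\ell$ the function

$$
\tfrac12\|X-\tilde A\|^2+sJ_\ell(X)+sQ(X),\qquad \tilde A=\sum_{j\ge\ell}M^{j-\ell}B_j,\quad Q=\sum_{j>\ell}M^{\ell-j}J_j . \tag{6}
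$$

All subgradients of $Q$ are $O(1/M)$. Projecting the optimality condition onto $N_\ell$ gives

$$
P_{N_\ell}X=U(B_\ell-sg,\bar w,s)\quad\text{for some }g\in N_\ell\text{ with }\|g\|=O(1/M). \tag{7}
$$

(a) If $s\ge2$, then $\kappa_\ell(B_\ell-sg)\le\frac32+O(s/M)\le s$. By (7), $X\in\mathcal L_\ell$.

(b) If $s\le2$, then $\|X-\tilde A\|=O(1)$. Consider an edge of level $j>\ell$. The matrices $B_{j'}$ with $j'>j$ are constant across it, while the difference of $B_j$ across it is bounded away from zero. Its length in $\tilde A$ is therefore at least a constant times $M^{j-\ell}$, and it is not fused in $X$. By (7) and Lemma 7, either all edges of level $\ell$ are fused or none is. The partition is thus $\mathcal V_\ell$ or $\mathcal V_{\ell-1}$.

(c) For $0\le s\le2$, let $\bar X(s)$ minimize (6) over $\mathcal L_\ell$. By strong convexity, it is $O(1/M)$-Lipschitz in $s$. It stays in a ball of radius $O(1)$ about $\tilde A$, on which $Q$ is smooth with Hessian $O(1/M)$. Hence

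$$
b(s)=sP_{N_\ell}\nabla Q(\bar X(s))
$$

is $O(1/M)$-Lipschitz, and $b(0)=0$.

The optimality condition of (6) shows that $X=\bar X(s)$ exactly when $\kappa_\ell(B_\ell-b(s))-s\le0$. For large $M$, the left side is strictly decreasing on $[0,2]$, positive for $s\le2M^{-2}$, and negative at $s=2$. So exactly one transition occurs, which completes the induction. ∎

The following consequences hold for prescribed weights.

**Corollary 9.** *Let $\mathcal G$ be connected, with $n\ge2$ and any fixed positive weights.*

1. *The path passes directly from $n$ clusters to one on a nonempty open set of data if and only if $\mathcal G$ is $d$-rigid.*
2. *For almost all data, a transition involves at most $2+(d-1)(|\mathcal E|-n+1)$ clusters.*
3. *For $d\ge2$, all transitions are binary for almost all data if and only if $\mathcal G$ is a tree.*

**Proof.** Part 1 follows from Theorem 4 and Lemma 7, taking $\mathcal V$ to be the singletons and $\mathcal W=\{[n]\}$. In this case $X^*=P_{\mathcal W}A+U(P_NA,w,\gamma)$.

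Part 2 follows from (3), because a quotient graph is a minor of $\mathcal G$ and so has no larger cycle rank. It also gives part 3 for trees.

If $\mathcal G$ contains a cycle, divide the cycle into three arcs and let all other blocks be singletons. The three arcs have a triangle as their quotient graph, and Theorem 6 applies. ∎

Simultaneous fusion also occurs stably with the usual sparse weights.

**Corollary 10.** *Let $d\ge2$ and $\phi>0$, and let $k$ be even with $4\le k<n$. For all data sufficiently close to the vertices of a regular $n$-gon, the model with the $k$-nearest-neighbor weights (2) returns either $n$ clusters or one cluster, for every $\gamma$.*

**Proof.** Let $A^0$ be the polygon, centered at the origin. Near $A^0$ the graph is constant: it joins each vertex to its $k/2$ nearest neighbors on each side.

Any three consecutive vertices form a nondegenerate triangle in this graph. A parallel redrawing scales the sides of such a triangle by a common factor, and consecutive triangles share a side. Hence $A^0$ is a rigid drawing.

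By symmetry, $\nabla R(A^0)=\lambda A^0$ for some $\lambda>0$, so $Y=\lambda A^0$ is good. Scaling the data with the weights held fixed only rescales $\gamma$. Lemma 7 now gives the claim. ∎

## 5. Simultaneous Fusion for Random Data

Section 4 shows that large mergers have positive probability. We now show that they have probability tending to one in standard random models.

### 5.1 Clusters under Lipschitz Kernel Weights

In this section $\mathcal G$ is complete and $w_{ij}=\omega(a_i,a_j)$. The kernel $\omega$ is symmetric and $L$-Lipschitz in each argument, with $0<\omega\le1$ and $\omega(a,a)=1$. Uniform weights have $L=0$, and the Gaussian kernel has $L=\sqrt{2\phi/e}$. The diameter of an index set means the diameter of its data points.

For $L=0$, parts (a) and (b) of the next lemma follow from the bounding-ball theorem of Nguyen and Mamitsuka (2021). Parts (c) and (d) then follow from the fusion criterion of Chiquet et al. (2017); see also Jiang et al. (2020). For $L>0$, the error terms play the role of the coupling differences $\mu_{ij}^{(\alpha)}$ of Sun et al. (2018).

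**Lemma 11.** *Put $\eta=\gamma nL$. Let $S$ be a cluster with $s$ points and data mean $c$, and put $D_j=\max_{i\in S}\|a_j-a_i\|$.*

(a) $(1-\eta)\operatorname{diam}S\le2\gamma(s-1)$.

(b) $\|a_j-c\|\le\gamma s+\eta D_j$ *for* $j\in S$, *and* $\|a_j-c\|\ge\gamma s-\eta D_j$ *for* $j\notin S$.

(c) $\sum_{i\in S}\|a_i-c\|^2\le\frac\gamma2\sum_{i,j\in S}\|a_i-a_j\|+\eta s(\operatorname{diam}S)^2$.

(d) *Any set $I$ of $m$ points with diameter at most $D$ lies in a single cluster whenever $\gamma(m-nLD)\ge D$.*

**Proof.** Write $x_i$ for the optimal centroids. The optimality condition is

$$
a_i=x_i+\gamma\sum_lw_{il}z_{il},\qquad z_{il}=-z_{li}\in\partial\|\cdot\|(x_i-x_l),
$$

where $w_{ii}=1$ and $z_{ii}=0$. Monotonicity of the subdifferential gives

$$
\langle z_{il}-z_{jl},x_i-x_j\rangle\ge0. \tag{8}
$$

Let $x$ be the common centroid of $S$. For $l\notin S$, the vector $z_l=z_{il}$ does not depend on $i\in S$. Let $\bar w_l$ be the mean of $w_{il}$ over $i\in S$. Averaging over $S$ gives $c=x+\gamma\sum_{l\notin S}\bar w_lz_l$. Hence

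$$
a_i-c=\gamma\sum_{l\in S}w_{il}z_{il}+\gamma\sum_{l\notin S}(w_{il}-\bar w_l)z_l,\qquad i\in S. \tag{9}
$$

The first term on the right has norm at most $\gamma(s-1)$. The second has norm at most $\eta D_i$, and it changes by at most $\eta\|a_i-a_j\|$ when $i$ is replaced by $j\in S$. This proves (a) and the first half of (b). Pairing (9) with $a_i-c$ and summing proves (c).

For $j\notin S$, put $u=(x_j-x)/\|x_j-x\|$. Then

$$
\langle a_j-c,u\rangle=\|x_j-x\|+\gamma\sum_{l\in S}w_{jl}+\gamma\sum_{l\notin S}\langle w_{jl}z_{jl}-\bar w_lz_l,u\rangle .
$$

Each term of the first sum is at least $1-LD_j$. By (8), each term of the second is at least $-LD_j$. This proves the rest of (b).

For (d), let all sums run over pairs $i<j$ in $I$, and put $T=\sum\|x_i-x_j\|$. Substitute the optimality condition into $\sum\langle a_i-a_j,x_i-x_j\rangle\le DT$. The indices $l\in I$ contribute

$$
\gamma m\sum w_{ij}\|x_i-x_j\|\ge\gamma m(1-LD)T.
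$$

By (8), each $l\notin I$ contributes at least $-\gamma LDT$. Thus

$$
DT\ge\sum\|x_i-x_j\|^2+\gamma(m-nLD)T,
$$

and the hypothesis forces $T=0$. ∎

Part (a) bounds the diameter of a cluster linearly in its size. For $d\ge2$, a random sample has almost no small subsets that are so concentrated. Put $s_d=2$ for $d\ge3$, and $s_2=3$.

**Lemma 12.** *Let $d\ge2$ and $\beta>0$, and draw $m$ independent points from a bounded density on $\mathbb R^d$. There is $c_0>0$, independent of $m$, such that the following holds with probability $1-O(1/m)$. Every subset of $s\ge s_d$ points with diameter at most $\beta(s-1)/m$ has $s>c_0m$.*

**Proof.** A ball of radius $r$ has probability at most $C_1r^d$. Put $t=s-1$ and $t_0=s_d-1$. The probability that such a subset of size $t+1$ exists is at most

$$
m\binom{m-1}{t}\big(C_1(\beta t/m)^d\big)^t\le m\big(C_2(t/m)^{d-1}\big)^t,\qquad C_2=eC_1\beta^d .
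$$

Choose $c_0$ with $C_2c_0^{d-1}\le\frac12$. The sum over $t_0\le t\le c_0m$ is at most

$$
m\sum_{t\ge t_0}\big(C_2(t/m)^{d-1}\big)^{t_0}\,2^{t_0-t}=O\big(m^{1-(d-1)t_0}\big).
$$

Since $(d-1)t_0\ge2$, this is $O(1/m)$. ∎

### 5.2 A Jump of Order $n$

**Theorem 13.** *Let $d\ge2$, and draw $a_1,\dots,a_n$ independently from a bounded density. Suppose that some set of finite diameter $D$ has probability greater than $2LD$. This is automatic for uniform weights. Then there is $c_0>0$ such that, with probability $1-O(1/n)$, some $\gamma_0>0$ has the following properties.*

1. *For $\gamma<\gamma_0$, all clusters are singletons if $d\ge3$, and have at most two points if $d=2$.*
2. *At $\gamma=\gamma_0$, some cluster has more than $c_0n$ points.*

*If $d\ge3$, then on the same event no value of $\gamma$ gives a number of clusters in $[(1-c_0)n+1,\ n-1]$.*

**Proof.** Choose $p$ strictly between $2LD$ and the probability of the given set. Put $\lambda=D/(p-LD)$, so that $\lambda L<1$.

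Except with exponentially small probability, the set contains at least $pn$ sample points. By Lemma 11(d), these lie in one cluster for all $\gamma\ge\lambda/n$.

For $\gamma\le\lambda/n$, Lemma 11(a) bounds the diameter of every cluster by $\beta(s-1)/n$, where $\beta=2\lambda/(1-\lambda L)$. Apply Lemma 12, decreasing $c_0$ so that $c_0<p$. On its event, every cluster in this range of $\gamma$ has fewer than $s_d$ points or more than $c_0n$ points.

Let $\gamma_0\le\lambda/n$ be the least parameter at which some cluster has more than $c_0n$ points. It exists by continuity of $X^*$. It is positive for large $n$, because the data are almost surely distinct. Properties 1 and 2 follow. For $d\ge3$, every $\gamma$ gives either $n$ singletons or a cluster of more than $c_0n$ points, which proves the last assertion. ∎

### 5.3 The Stochastic Ball Model

For uniformly sampled balls, the conclusion can be made much sharper.

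**Theorem 14.** *For each $d\ge2$ there is $\varepsilon_d>0$ with the following property. Let $(a_i)_{i\in I}$ be $m$ independent uniform points in a unit ball of $\mathbb R^d$. With probability tending to one as $m\to\infty$, every cluster that is a proper subset of $I$ has fewer than $s_d$ points. This holds simultaneously for all $\gamma>0$, all choices of $n-m$ further data points, and all kernels with $nL\le\varepsilon_dm$.*

**Proof.** Center the ball at the origin, and let $\mu$ be its uniform probability measure. Call the sample *$\varepsilon$-typical* if it satisfies the conclusion of Lemma 12 with $\beta=16$, and its empirical measure is within Prokhorov distance $\varepsilon$ of $\mu$. For fixed $\varepsilon>0$, this has probability tending to one.

It suffices to find $\varepsilon>0$ such that the assertion holds whenever the sample is $\varepsilon$-typical and $nL\le\varepsilon m$. Suppose that no such $\varepsilon$ exists. Then there is a sequence of instances with $\varepsilon\to0$, each having a cluster $S\subsetneq I$ of size $s\ge s_d$. We may assume that $\varepsilon\le1/8$.

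(a) *The limit of $S$.* The set $I$ does not lie in one cluster, so Lemma 11(d) with $D=2$ gives $\gamma m\le4$. Hence $\eta\le4\varepsilon\le\frac12$. Lemma 11(a) gives $\operatorname{diam}S\le16(s-1)/m$, and therefore $s>c_0m$.

Pass to a subsequence along which $\gamma s\to\rho$, the means of $S$ converge to a point $c$, and the measures $m^{-1}\sum_{i\in S}\delta_{a_i}$ converge weakly to $\nu$. Then $\nu\le\mu$, and $\nu$ has mass at least $c_0$ and barycenter $c$.

By Lemma 11(b), $\nu$ is carried by the closed ball with center $c$ and radius $\rho$, while $\mu-\nu$ vanishes on the interior of that ball. Thus $\nu$ is the restriction of $\mu$ to

$$
\Omega=B(c,\rho)\cap B(0,1).
$$

(b) *If $c\ne0$, then $\rho\le1-\|c\|$.* Put $u=c/\|c\|$. The hyperplane through $c$ orthogonal to $u$ divides $\Omega$ into $\Omega_+$ and $\Omega_-$, according to the sign of $\langle a-c,u\rangle$. Reflection in this hyperplane maps $\Omega_+$ into $\Omega_-$. Since $c$ is the barycenter, the image must fill $\Omega_-$ up to a null set.

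Suppose that $\rho>1-\|c\|$, and choose $t$ with $1-\|c\|<t<\min(\rho,1+\|c\|)$. A neighborhood of $c-tu$ then lies in $\Omega_-$, while its reflection lies outside $B(0,1)$. This is a contradiction.

Consequently, whether or not $c=0$, the set $\Omega$ is a ball with center $c$ and radius $r=\min(\rho,1)$.

(c) *The radius $\rho$ exceeds $r$.* Let $\xi,\xi'$ be independent and uniform on $\Omega$, and put $v=\mathbb E\|\xi-c\|^2=r^2d/(d+2)$. Divide Lemma 11(c) by $s$ and pass to the limit. Together with the strict Jensen inequality, this gives

$$
v\le\frac\rho2\,\mathbb E\|\xi-\xi'\|<\frac\rho2\sqrt{2v}.
$$

The first inequality corresponds to the lower bound of Dunlap and Mourrat (2024) on the fusion threshold of a ball. It follows that

$$
\rho>r\sqrt{2d/(d+2)}\ge r .
$$

Hence $\rho>1$, and $c=0$ by (b). But each instance has a point $j\in I\setminus S$, and Lemma 11(b) gives $\liminf\|a_j\|\ge\rho>1$. This contradicts $\|a_j\|\le1$. ∎

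**Corollary 15.** *Let $d\ge3$. The following statements hold with probability tending to one as $n\to\infty$.*

1. *For $n$ uniform points in a unit ball and $L\le\varepsilon_d$, the path has exactly one transition, from $n$ clusters to one.*
2. *Consider a fixed finite mixture of uniform distributions on unit balls, with mixing proportions at least $p>0$, and let $L\le\varepsilon_dp/2$. Every partition on the path that refines the true partition consists of whole balls and singletons.*

**Proof.** For part 1, apply Theorem 14 with $I=[n]$. Only the two extreme partitions occur. By (5), the parameters giving a single cluster form a half-line, so there is one transition.

For part 2, each ball contributes at least $pn/2$ points with probability tending to one. Apply Theorem 14 to each ball. ∎

**Remark 16.** Part 2 answers the opening question for the stochastic ball model. If perfect recovery is reached through a merger, then immediately before that merger at least one entire ball consists of singletons. The number of clusters falls from order $n$ to the true number in one step. In dimension one, by contrast, Corollary 9 shows that generic transitions change the number of clusters by exactly one.

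## 6. Conclusion

We have shown that parallel rigidity decides which clusters can merge together in the Euclidean convex clustering model, and which dendrograms the model can produce stably. The criterion depends only on the weight graph and the dimension. For random data with uniform or slowly varying weights, mergers of order $n$ clusters are typical. A range of cluster numbers may therefore be missing from the exact path, and refining the grid of parameters will not recover it.

Several questions remain. Theorem 4 restricts the possible splits, but we have not determined which rigid splits occur for prescribed weights. Section 5 does not cover nearest-neighbor graphs or narrow kernels, and the constant $\varepsilon_d$ is not explicit. It would be interesting to know the size of the largest merger on a random $k$-nearest-neighbor graph.
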